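# Pairwise Effective Resistance with a Sublinear Index: A Near-Optimal Trade-off without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective resistance $r(s,t)$ of two nodes can be estimated from a precomputed embedding, which stores data for every node, or by local exploration, whose guarantees deteriorate with the spectral gap. This paper determines what lies between the two. Let $G$ be a connected, unweighted, undirected graph with $n$ nodes and $m$ edges, whose adjacency lists can be probed at query time. For any fixed relative error $\epsilon\le 1/6$ and any index size of $S\le n/200$ bits, we show that the optimal worst-case number of probes per query is
$$\min\{m/S,\ n^2/S^2\}$$
up to polylogarithmic factors. No assumption on mixing or degrees is made.

We first present $\mathtt{LMC}$, a Monte Carlo method that attains this number of probes with an index built in nearly linear time. Its running time meets the same bound for pairs of bounded resistance, including all edges. We then develop $\mathtt{PLER}$, whose running time meets the bound up to a factor $n^{o(1)}$ for all pairs. The matching lower bound holds for arbitrary indexes, and already for edge queries with constant additive error.

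## 1 Introduction

Given an undirected graph $G$ and two nodes $s,t$, the *effective resistance* (ER) $r(s,t)$ is the voltage needed to drive a unit current from $s$ to $t$ when every edge is a unit resistor. It serves as a distance in clustering and recommendation, and as a sampling weight in graph sparsification [21]. A *pairwise ER* (PER) query asks for an estimate of one such value.

There are two established ways to answer PER queries. Spielman and Srivastava [21] store a short vector for every node, after which queries are almost free. Local algorithms [3, 19] store next to nothing and explore the graph around $s$ and $t$. Yang and Tang [24] took the second route because the index of [21] does not fit in memory on large graphs. Their algorithms $\mathtt{AMC}$ and $\mathtt{GEER}$ keep one number from preprocessing, an eigenvalue, which tells them where to truncate random walks.

The second route is now well understood. After improvements such as [6], Cui, Wei and Yang [7] determined its probe complexity up to logarithmic factors. At constant error the answer is the inverse of the spectral gap, capped at $m$. In particular, a query may have to read a constant fraction of the graph [5]. Small gaps occur in practice: on the benchmarks of [24], the truncation lengths computed in [6] for error $10^{-3}$ range from about $10^3$ to over $10^5$.

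The setting of [24] already allows a pass over the whole graph, and objects only to the size of what is kept. This suggests the question studied here. *If preprocessing may keep $S$ bits, with $S$ far below $n$, how cheap can a query be on an arbitrary graph?* We are not aware of an earlier method that is provably sublinear in both resources on all graphs.

**Table 1: PER queries at fixed error.** Here $\gamma$ is the spectral gap (the absolute gap in the first row), and costs are expectations.

| Algorithm | Error | Index (bits) | Query cost |
|---|---|---|---|
| $\mathtt{AMC}$, $\mathtt{GEER}$ [24] | additive | $\tilde O(1)$ | $\tilde O(\gamma^{-3})$ time |
| Cui, Wei and Yang [7] | additive | $\tilde O(1)$ | $\tilde O(\min\{m,\gamma^{-1}\})$ probes |
| $\mathtt{RP}$ [21] | relative | $\tilde O(n)$ | $\tilde O(1)$ time |
| our $\mathtt{LMC}$ | relative | $S$ | $\tilde O(\min\{m/S,n^2/S^2\})$ probes |
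| our $\mathtt{PLER}$ | relative | $S$ | $n^{o(1)}\min\{m/S,n^2/S^2\}$ time |
| our lower bound | either | $S\le n/200$ | $\Omega(\min\{m/S,n^2/S^2\})$ probes |

**Contributions.** We answer the question for every fixed error $\epsilon\le1/6$; see Table 1. The index keeps vectors for a few landmark nodes only, and walks stop at landmarks instead of at a prescribed length. Landmarks have been used for ER before [16, 17]. The difficulty is to make both the cost and the variance of a sample small for *every* pair on *every* graph. Our results are as follows.

- We propose $\mathtt{LMC}$, which uses $\tilde O(\min\{m/S,n^2/S^2\})$ probes per query after $\tilde O(m)$ preprocessing (Theorem 3.4). For example, index size and probe count can both be $\tilde O(\min\{\sqrt m,n^{2/3}\})$.
- We develop $\mathtt{PLER}$, which achieves the same trade-off in running time for all pairs, up to $n^{o(1)}$ (Theorem 4.2).
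- We prove a matching lower bound for all indexes (Theorems 5.1 and 5.3). On trees, $\Omega(n/S)$ probes are needed even for approximation factor $25S$ (Theorem 5.2).

The upper bounds depend polynomially on $1/\epsilon$. We do not claim that this dependence is optimal.

Section 2 fixes notation and the problem. Sections 3 and 4 present $\mathtt{LMC}$ and $\mathtt{PLER}$, and Section 5 gives the lower bounds. Section 6 reviews related work and Section 7 concludes. The proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Notations

Let $G=(V,E)$ be simple, connected, unweighted and undirected, with degrees $d(v)$, signed incidence matrix $\mathbf B$ and Laplacian $\mathbf L=\mathbf B^\top\mathbf B$. We write $e_v$ for a unit vector, $x_+$ for the entrywise positive part of $x$, and $\mathrm{vol}(U)=\sum_{v\in U}d(v)$. The spectral gap is $1-\lambda_2$, where $\lambda_2$ is the second largest eigenvalue of the transition matrix. The notation $\tilde O$ hides powers of $\log n$, and *w.h.p.* means with probability at least $1-n^{-5}$.

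For a nonempty set $A\subseteq V$, an *$A$-walk* is a simple random walk that stops as soon as it is in $A$, possibly at time $0$. Table 2 lists the associated quantities.

**Table 2: Frequently used notations.**

| Notation | Description |
|---|---|
| $p_A(u,v)$ | Probability that an $A$-walk from $u$ ends at $v$. |
| $\phi_A(u,v)$ | Probability that it visits $v$, for $v\notin A$. |
| $g_A(u,v)$ | Expected number of steps it takes out of $v$, divided by $d(v)$. |
| $g_A(v)$ | Short for $g_A(v,v)$. |
| $z_v$ | The vector $\mathbf B\mathbf L^\dagger e_v$. |

We use four standard facts about electrical networks; see [18].

**(F1)** The matrix $g_A$ is symmetric and vanishes on the rows and columns in $A$. On $V\setminus A$ it is the inverse of the corresponding principal submatrix of $\mathbf L$. For $v\notin A$ we have $g_A(u,v)=\phi_A(u,v)g_A(v)$, and $g_A(v)$ is the ER between $v$ and the node obtained by merging $A$. Hence $1/n\le g_A(v)\le r(v,a)\le n$ for all $a\in A$.

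**(F2)** $\mathbf L\,g_A(\cdot,v)=e_v-p_A(v,\cdot)$.

**(F3)** ER is a metric, and $r(u,v)=\|z_u-z_v\|^2$.

**(F4)** For distinct $v,u\in U\subseteq V$, let $c_U(v,u)$ be $d(v)$ times the probability that the first visit to $U$ at a positive time, by a walk from $v$, is at $u$. These are the conductances of the Schur complement onto $U$. They satisfy
$$c_U(v,u)=\frac{p_{U\setminus\{v\}}(v,u)}{g_{U\setminus\{v\}}(v)},\qquad \sum_{\{u,v\}\subseteq U}c_U(v,u)\,r(v,u)=|U|-1 .$$
The second identity is Foster's theorem.

Enlarging $U$ cannot increase $c_U(v,u)$. Therefore, for $s\notin C$, $t\ne s$ and $u\in C$,
$$\frac{p_{C\cup\{t\}}(s,u)}{g_{C\cup\{t\}}(s)}\le\frac{p_C(s,u)}{g_C(s)}. \tag{1}$$

### 2.2 Problem Definition

**Definition 2.1 (Effective Resistance).** $r(s,t)=(e_s-e_t)^\top\mathbf L^\dagger(e_s-e_t)$.

**Definition 2.2 (Indexed PER Query).** A randomized preprocessing algorithm reads $G$ and writes an *index* of $S$ bits. A query algorithm receives distinct nodes $s,t$ and may read the index. It may also *probe* $G$ for the degree of a node or for its $i$-th neighbor. For each $G,s,t$, it must return $r'(s,t)$ with
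$$|r'(s,t)-r(s,t)|\le\epsilon\, r(s,t) \tag{2}$$
with probability at least $2/3$. Nothing is remembered between queries.

Yang and Tang [24] ask for additive error $\epsilon$. Guarantee (2) implies theirs whenever $r(s,t)\le1$, in particular for *edge queries*, where $\{s,t\}\in E$. For pairs with $r(s,t)\le R$, it suffices to replace $\epsilon$ by $\epsilon/R$. Running times count probes and arithmetic operations.

### 2.3 Main Competitors

**The $\mathtt{AMC}$ and $\mathtt{GEER}$ algorithms.** $\mathtt{AMC}$ runs truncated walks from $s$ and $t$ and counts their visits to these two nodes. $\mathtt{GEER}$ precedes the walks by deterministic propagation. With $d=\min\{d(s),d(t)\}$, both take $\tilde O(\gamma^{-3}(\epsilon d)^{-2})$ time for additive error $\epsilon$. Cui, Wei and Yang [7, Theorem 1.4] show that, given a lower bound $\gamma$ on the gap and a sufficiently small $\epsilon$, the expected probe complexity without an index is
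$$\tilde\Theta\big(\min\{m,\ \gamma^{-1}\epsilon^{-2/3},\ \gamma^{-3}(\epsilon d)^{-2}\}\big). \tag{3}$$

**The $\mathtt{RP}$ algorithm.** A linear system in $\mathbf L$, or in a principal submatrix of $\mathbf L$, can be solved to inverse-polynomial accuracy in time nearly linear in its number of nonzeros [22]. Using such solves, $\mathtt{RP}$ [21] computes in $\tilde O(m/\epsilon^2)$ time vectors of dimension $O(\epsilon^{-2}\log n)$ whose squared distances approximate all ER values within $1\pm\epsilon$. This also holds for weighted graphs, and the failure probability can be any inverse polynomial. We use both tools.

**Landmark algorithms.** Liao et al. [16, 17] stop walks at one or several landmarks and, in the latter case, store Schur complement matrices on the landmarks. Their efficiency depends on the landmarks being easy to reach.

## 3 A Landmark Monte Carlo Approach

This section presents $\mathtt{LMC}$ (Landmark Monte Carlo). Fix $1/n\le\epsilon\le1/2$ and an integer $1\le k\le n$, which is roughly the number of landmarks. Put $K=n/k$. Call a node *light* if $d(v)\le K$ and *heavy* otherwise. Give light nodes weight $w(v)=d(v)$ and heavy nodes weight $w(v)=1$. Our costs are governed by
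$$T=\frac1k\sum_{v\in V}w(v),\qquad K\le T\le\min\Big\{\frac{2m}{k},\frac{n^2}{k^2}\Big\}. \tag{4}$$

### 3.1 Selecting the Landmarks

For a nonempty landmark set $C$, define
$$r_C(s,t)=g_C(s)+g_C(t)-2g_C(s,t),\qquad \bar z_v=\sum_{u\in C}p_C(v,u)\,z_u .$$
The following block-elimination identity is standard, and is also the basis of [17].

**Lemma 3.1.** $r(s,t)=r_C(s,t)+\|\bar z_s-\bar z_t\|^2$.

The first term can be estimated from the visits of $C$-walks and the second from their endpoints. There is no truncation error. Two quantities control the cost of doing so. For $v\notin C$ let
$$\mathrm{cell}_C(v)=\sum_{u\in V}w(u)\phi_C(u,v),\qquad \mathrm{lev}_C(v)=\frac{1}{g_C(v)}\sum_{u\in C}p_C(v,u)\,r(v,u),$$
and let both be $0$ for $v\in C$. The *cell weight* will bound the length of a walk, and the *leverage degree* will bound the variance of its endpoint.

Being close to a landmark does not make them small. If $G$ consists of $b$ paths of length $\ell$ leading from $v$ to landmarks, then $\mathrm{cell}_C(v)=\Theta(b\ell)$ and $\mathrm{lev}_C(v)=b$. We therefore resample landmarks among the nodes that are still badly served. For leverage degrees this idea, and its analysis through Foster's theorem, is due to Goranci et al. [11]; Section 6.1 compares the constructions.

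**Lemma 3.2.** *Let $J=\lceil50\log_2n\rceil$. In $\tilde O(m)$ time one can compute a nonempty set $C_0$ and supersets $C_1,\dots,C_J$ of it such that, w.h.p., each has $O(k\log n)$ nodes and the following hold.*

*(a) For every $A\supseteq C_0$ and every node $v$, we have $\mathrm{cell}_A(v)\le400T$. In expectation, an $A$-walk from $v$ takes at most $400Tg_A(v)+K$ steps and needs $O(T)$ distinct probes. If $v$ is heavy, then $g_A(v)\le1$.*

*(b) Every node $v$ satisfies $\mathrm{lev}_{C_j}(v)\le1600$ for at least $0.95J$ of the indices $j\in\{1,\dots,J\}$.*

### 3.2 Sampling Coupled Random Walks

#### 3.2.1 High-level Idea

Suppose $s$ and $t$ are much closer to each other than to $C$. Independent walks from them then fluctuate on the scale of $g_C(s)$, which swamps $r(s,t)$. We avoid this by coupling. If the walk from $s$ reaches $t$ before $C$, its continuation can serve as the walk from $t$. The two contributions cancel, so neither has to be simulated.

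#### 3.2.2 Algorithm

Algorithm 1 builds the index. The *beacons* $Q_j$ are used only in Section 4.

**Algorithm 1: $\mathtt{BuildIndex}(G,k,\epsilon)$**

1. Compute $C_1,\dots,C_J$ by Lemma 3.2.
2. Independently for each $j$, draw a matrix $\Pi_j$ with $b=\Theta(\epsilon^{-2})$ rows, $m$ columns and independent uniform entries $\pm1/\sqrt b$. Also draw a set $Q_j$ that contains each light node $u$ independently with probability $d(u)/T$.
3. Store $K$, $T$ and all sets $C_j,Q_j$. For $u\in C_j\cup Q_j$, store $\Pi_j\bar z_u$ to inverse-polynomial accuracy, where $\bar z$ is taken with respect to $C_j$.

Note that $\bar z_u=z_u$ for $u\in C_j$. The *score* of a walk is its number of steps out of $s$ divided by $d(s)$, minus its number of steps out of $t$ divided by $d(t)$. Within a query, probe results are cached.

**Algorithm 2: $\mathtt{LMC}(s,t)$**

1. For each $j=1,\dots,J$, set $C=C_j$ and perform $\Theta(\epsilon^{-2})$ independent trials:
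   - Run a $(C\cup\{t\})$-walk from $s$, with endpoint $u$ and score $X_1$.
   - If $u=t$, set $X=X_1$ and $Y=0$.
   - Otherwise run a $C$-walk from $t$, with endpoint $v$ and score $X_2$. Set $X=X_1-X_2$ and $Y=z_u-z_v$.
2. Let $r_j=\bar X+\|\Pi_j\bar Y\|^2$, where $\bar X,\bar Y$ are the means of the trials for $j$. Only $\Pi_j\bar Y$ is computed, from the stored vectors.
3. Return the median of $r_1,\dots,r_J$.

### 3.3 Analysis

The coupling puts both second moments on the scale of the answer.

**Lemma 3.3.** *A trial satisfies $\mathbb E X=r_C(s,t)$ and $\mathbb EY=\bar z_s-\bar z_t$. Moreover,*
$$\mathbb EX^2\le8\,r(s,t)^2,\qquad\mathbb E\|Y\|^2\le\big(1+\mathrm{lev}_C(s)+\mathrm{lev}_C(t)\big)\,r(s,t).$$
*Under Lemma 3.2(a), a trial takes at most $800\,T\,r(s,t)+2K$ steps in expectation.*

**Theorem 3.4.** *Let $1\le k\le n$ and $1/n\le\epsilon\le1/2$. W.h.p., Algorithm 1 runs in $\tilde O(m/\epsilon^2)$ time and produces an index of $O(k\epsilon^{-2}\log^3n)$ bits with which $\mathtt{LMC}(s,t)$ has, for every pair, an expected cost of*
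$$O(\epsilon^{-2}T\log n)\ \text{ probes}\qquad\text{and}\qquad\tilde O\big(\epsilon^{-2}(r(s,t)\,T+K)+\epsilon^{-4}\big)\ \text{ time}.$$
*For each pair, its output satisfies (2) w.h.p.*

## 4 The Push-Based Approach

When $r(s,t)$ is large, $\mathtt{LMC}$ reads few edges but may traverse them many times.

**A Running Example.** On a cycle with landmarks $T$ apart, a walk from the middle of a segment reads $O(T)$ edges and takes $\Theta(T^2)$ expected steps. One linear solve on the segment would be much faster. On a bounded-degree expander with random landmarks the situation is reversed: walks are short, but there is no small region around the source that they must end in.

$\mathtt{PLER}$ (Push and Landmarks for Effective Resistance) handles both cases. Like $\mathtt{GEER}$, it first propagates mass and then samples.

### 4.1 Overview of PLER

#### 4.1.1 A Local Solver

The first stage moves a unit of mass from the source until every part of it has reached a stopping set $Z$ or is thinly spread.

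**Lemma 4.1.** *Let $Z\subseteq V$ be nonempty, with membership testable in $\tilde O(1)$ time. Let $v\in V$ and $n^{-O(1)}\le\tau\le1$. In expected time $n^{o(1)}/\tau$ one can compute a vector $x\ge0$ that vanishes on $Z$, together with $\nu=e_v-\mathbf Lx$, such that $\nu$ is a probability vector and $\nu(u)\le\tau d(u)$ for all $u\notin Z$.*

This is an absorbing form of local push [2]. Li, Xu, Yang and Zhou [15] obtained almost-linear time for local PageRank with idealized exact solves. Algorithm 3 is a shortened variant of their recursion, and its analysis uses their doubling argument. We include a proof because we need absorption, an explicit residual bound and inexact solves.

In Algorithm 3, $\mathbf M$ is the principal submatrix of $\mathbf L$ on $V\setminus Z$, and $\beta\ge1$ is a parameter. The residual $\rho=\mu-\mathbf Mx$ is kept up to date.

**Algorithm 3: $\mathtt{Spread}_i(\mu,\theta)$**, for $\mu\ge0$ with $\|\mu\|_1\le\theta\beta^i$

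1. Set $x=0$. If $i=0$, return $x$.
2. Let $\mu'=(\rho-3\theta d)_+$ and $\theta'=\max\{\theta,\|\mu'\|_1/\beta^{i-1}\}$. Add $\mathtt{Spread}_{i-1}(\mu',\theta')$ to $x$.
3. If $\theta'=\theta$, return $x$.
4. Let $H=\{u:\rho(u)\ge\theta d(u)\}$. Find $h\ge0$ supported on $H$ with $\theta d\le\rho-\mathbf Mh\le2\theta d$ on $H$. Add $h$ to $x$ and go to Line 2.

#### 4.1.2 Combining the Solver with Sampling

We stop the push at landmarks and at heavy nodes. Walks from heavy nodes are short by Lemma 3.2(a), so their mass can be followed by sampling. The thinly spread mass needs no walks, because it covers enough beacons to be represented by them.

Fix $j$, write $C,Q,\Pi$ for $C_j,Q_j,\Pi_j$, and let $\eta=c\epsilon^2$ for a small absolute constant $c$. For $A\supseteq C$, the procedure $\mathtt{Local}(v,A)$ works as follows.

1. Let $Z$ consist of $A$ and all heavy nodes. Obtain $x,\nu$ from Lemma 4.1 with $\tau=\eta^2/T$.
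2. Draw $N=\lceil\eta^{-2}\rceil$ independent nodes from $\nu$. Run an $A$-walk from each one that lies in $Z$.
3. For $y\in\{s,t\}$, set
$$\hat g_A(v,y)=x(y)+\frac{\text{total number of steps out of }y}{N\,d(y)} .$$
4. If $A=C$, set
$$\hat\nu=\frac1N\sum_{\text{walks}}e_{\text{endpoint}}+\sum_{u\in Q\setminus Z}\frac{T\nu(u)}{d(u)}e_u,\qquad\hat z_v=\frac{\sum_u\hat\nu(u)\bar z_u}{\|\hat\nu\|_1},$$
with $\hat z_v=0$ if $\hat\nu=0$. Compute $\Pi\hat z_v$ from the index.

### 4.2 Complete PLER Algorithm and Analysis

The errors of $\mathtt{Local}$ scale with $g_C(s)$ and $g_C(t)$. If these are much larger than $r(s,t)$, a walk from $s$ almost always reaches $t$ before $C$, and $g_{C\cup\{t\}}(s)$ is itself a good answer. Algorithm 4 tests for this case.

**Algorithm 4: $\mathtt{PLER}(s,t)$**

1. For each $j=1,\dots,J$:
   - Run $\mathtt{Local}(s,C)$, $\mathtt{Local}(t,C)$ and $\mathtt{Local}(s,C\cup\{t\})$. Let $\hat R=\hat g_{C\cup\{t\}}(s,s)$.
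   - If $s\notin C$ and $\hat R\le\frac\epsilon4\hat g_C(s,s)$, set $r_j=\hat R$.
   - Otherwise set $r_j=\hat g_C(s,s)+\hat g_C(t,t)-2\hat g_C(s,t)+\|\Pi\hat z_s-\Pi\hat z_t\|^2$.
2. Return the median of $r_1,\dots,r_J$.

**Theorem 4.2.** *Let $1\le k\le n$ and $1/n\le\epsilon\le1/2$. W.h.p. over the index of Theorem 3.4, $\mathtt{PLER}$ takes expected time $\epsilon^{-6}\,T\,n^{o(1)}$ for every pair. For each pair, its output satisfies (2) w.h.p.*

## 5 Lower Bounds

In the next two theorems, preprocessing and computation are unrestricted, and reading the index is free.

**Theorem 5.1.** *For all integers $S\ge1$ and $\Delta\ge2$, there is a family of connected simple graphs with at most $75S\Delta$ nodes, at most $50S\Delta^2$ edges, minimum degree $\Delta$ and spectral gap at least $1/(8\Delta^2)$, with the following property. Any scheme that uses an $S$-bit index and answers edge queries with additive error $1/6$ and success probability $2/3$ needs at least $\Delta^2/100$ expected probes on some query.*

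**Theorem 5.2.** *Let $S,W\ge1$ be integers. On trees with $75SW+1$ nodes, any scheme that uses an $S$-bit index and achieves $r(s,t)\le r'(s,t)\le25S\cdot r(s,t)$ with probability $2/3$ needs at least $W/25$ expected probes on some query.*

Combining the upper and lower bounds gives the main result.

**Theorem 5.3.** *Fix $0<\epsilon\le1/6$. Let $n\le m\le n^2$ and $1\le S\le n/200$. On connected simple graphs with at most $n$ nodes and $m$ edges, the optimal worst-case expected number of probes for PER queries with an $S$-bit index is*
$$\tilde\Theta\big(\min\{m/S,\ n^2/S^2\}\big).$$
*The optimal expected query time is the same up to a factor $n^{o(1)}$. Both upper bounds need only $\tilde O(m)$ preprocessing time.*

*If the spectral gap is promised to be at least $\gamma$, where $0<\gamma\le1/32$, then the optimal number of probes for edge queries with additive error $\epsilon$ is $\tilde\Theta(\min\{1/\gamma,\ m/S,\ n^2/S^2\})$.*

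Thus, for such edge queries, having both an index and a spectral gap is in the worst case no better than having the more useful of the two.

**Remark.** Yang and Tang observed that large degrees make PER queries cheaper. With an index, the effect has a threshold. Consider graphs with at most $n$ nodes and minimum degree at least $\Delta$, where $2\le\Delta\le n/75$, and fix $\epsilon\le 1/6$. By Theorem 5.1, an index of $\lfloor n/(75\Delta)\rfloor$ bits leaves the cost at $\Omega(\Delta^2)$ probes. With $k=\lceil2|V|/\Delta\rceil$ every node is heavy, so $T\le\Delta/2$. An index larger by a factor $O(\log^3n)$ therefore reduces the cost to $O(\Delta\log n)$.

## 6 Additional Related Work

### 6.1 Terminal Selection

Random landmarks for random walks go back at least to Broder et al. [4]. Durfee et al. [9] use them to maintain Schur complements dynamically. Goranci et al. [11] construct random sets of $\tilde O(k)$ terminals for which every node has constant expected leverage degree, and apply them to incremental ER. Lemma 3.2(b) is a variant of their result.

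Those data structures take at least linear space, and [11] can afford losses polynomial in $m/k$. Its construction takes $\tilde O(m\,\mathrm{poly}(m/k))$ time, and it bounds the analogue of the cell weight by $\tilde O((m/k)^2)$. We need nearly linear construction time for every $k$, cell weight $O(T)$, and the separate treatment of heavy nodes that yields the term $n^2/k^2$. Our bound on cell weights is an electrical counterpart of the cluster-size bound of Thorup and Zwick [23].

### 6.2 Sketches and Oracles

ER sketches with a better dependence on $\epsilon$ than $\mathtt{RP}$ are known [10, 12, 14]. They have size $\Omega(n)$ and do not consult the graph. Trade-offs between space and query time have been obtained for spectral clustering oracles [13, 20], under the assumption that the graph is well clusterable.

### 6.3 Lower Bounds with Advice

The gadget in Theorem 5.1 uses the edge switch of Cai, Chen and Peng [5], who treat algorithms without an index. Theorem 5.2 is related to Yao's box problem [25]. Removing advice by guessing it and applying a direct product bound is a known method [1]. Our potential function is in the style of Drucker [8].

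## 7 Conclusion

For fixed relative error at most $1/6$ and $S\le n/200$, an index of $S$ bits reduces the worst-case cost of a PER query to $\min\{m/S,n^2/S^2\}$. This is tight up to polylogarithmic factors for probes, and up to $n^{o(1)}$ for time. The curve joins local estimation at one end to the Spielman–Srivastava embedding at the other, and it requires no spectral gap. The optimal dependence on $\epsilon$ remains open. We have not optimized the constants or evaluated the algorithms experimentally.

## A Proofs

### A.1 Proof of Lemma 3.1

Let $x=g_C(\cdot,s)-g_C(\cdot,t)$ and $q=p_C(s,\cdot)-p_C(t,\cdot)$. By (F2), $e_s-e_t=\mathbf Lx+q$. Hence
$$z_s-z_t=\mathbf Bx+\mathbf B\mathbf L^\dagger q,\qquad \mathbf B\mathbf L^\dagger q=\bar z_s-\bar z_t .$$
The entries of $q$ sum to zero, so the inner product of the two summands is $x^\top q$. This is $0$ because $q$ is supported on $C$, where $x$ vanishes. Finally, $\|\mathbf Bx\|^2=x^\top\mathbf Lx=x(s)-x(t)=r_C(s,t)$. ∎

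By (F1), $x(s)\ge0\ge x(t)$. We record the consequences
$$0\le -x(t)\le r_C(s,t)\le r(s,t),\qquad |g_C(s)-g_C(t)|=|x(s)+x(t)|\le r(s,t). \tag{5}$$

### A.2 Proof of Lemma 3.2

**Step 1: average bounds.** Let $|U|\ge2$. For $v\in U$ we have $\phi_{U\setminus\{v\}}(u,v)=p_U(u,v)$. Together with (F4), this gives
$$\sum_{v\in U}\mathrm{cell}_{U\setminus\{v\}}(v)=kT,\qquad\sum_{v\in U}\mathrm{lev}_{U\setminus\{v\}}(v)=2(|U|-1). \tag{6}$$
We treat two cases together, each with a nonempty base set $A$:

- $f=\mathrm{cell}$, with $a=k$ and $\Gamma=T$;
- $f=\mathrm{lev}$, with $a=|A|$ and $\Gamma=4$.

Let $\mu$ be any distribution on $V$, and draw $v_0,\dots,v_a$ independently from it. Put $U=A\cup\{v_0,\dots,v_a\}$ and $C^{(i)}=A\cup\{v_l:l\ne i\}$. The value $f_{C^{(i)}}(v_i)$ is zero unless $v_i$ lies outside $A$ and is drawn only once. In that case it equals $f_{U\setminus\{v_i\}}(v_i)$.

By (6), these $a+1$ values sum to at most $(a+1)\Gamma$. They have equal expectations. So the set $C=C^{(0)}$ satisfies
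$$\mathbb E\sum_v\mu(v)f_C(v)\le\Gamma. \tag{7}$$

**Step 2: evaluating $f_C$.** All values $f_C(v)$ can be approximated within a factor $2$ in $\tilde O(m)$ time, as follows. Running $\mathtt{RP}$ with error $0.1$ on the graph with $C$ merged approximates every $g_C(v)$. By (F1), $\mathrm{cell}_C(v)=(g_Cw)(v)/g_C(v)$, and $g_Cw$ takes one solve.

For $\mathrm{lev}$, let $y_u$ be the vectors of $\mathtt{RP}$ on $G$ with error $0.1$. Then
$$\sum_up_C(v,u)\|y_v-y_u\|^2=\|y_v\|^2-2\Big\langle y_v,\sum_up_C(v,u)y_u\Big\rangle+\sum_up_C(v,u)\|y_u\|^2 .$$
For any $\psi:C\to\mathbb R$, the function $v\mapsto\sum_up_C(v,u)\psi(u)$ is the harmonic extension of $\psi$, which takes one solve. Thus $O(\log n)$ solves suffice. All numerators and denominators lie between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$, so inverse-polynomial accuracy is enough.

**Step 3: from the average to every node.** Give each node a multiplier, initially $1$, and perform $J$ rounds. In each round let $\mu$ be proportional to the multipliers, and draw $C$ as in Step 1. Call $v$ *bad* if its estimate of $f_C(v)$ exceeds $200\Gamma$. A bad node has $f_C(v)>100\Gamma$, and every other node has $f_C(v)\le400\Gamma$.

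By (7) and Markov's inequality, the nodes with $f_C(v)>100\Gamma$ have $\mu$-mass at most $1/50$ with probability at least $1/2$. Redraw $C$ until the bad nodes have mass at most $1/50$, allowing $O(\log n)$ attempts. Output $C$ and double the multipliers of the bad nodes.

The final sum of the multipliers is at most $n\cdot1.02^J$. Hence each node is bad in at most $\log_2n+J\log_21.02\le0.05J$ rounds.

**Step 4: the base set.** Let $C_0$ be the union of three sets.

The first is the union of the $J$ outputs of Step 3 for $f=\mathrm{cell}$, with an arbitrary single node as base. Cell weights cannot increase when landmarks are added. So $\mathrm{cell}_A(v)\le400T$ for all $v$ and all $A\supseteq C_0$.

The second contains each node independently with probability $\min\{1,c'\ln n/K\}$, for a large constant $c'$. By Chernoff bounds, it has size $O(k\log n)$ and contains at least a $1/K$ fraction of the neighbors of every heavy node.

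The third consists of $\Theta(\log n)$ groups, each of $k$ independent draws with probabilities $w(u)/(kT)$. Fix a start $v$, a group, and an infinite trajectory from $v$. Let $u_1,u_2,\dots$ be its distinct nodes in order of first visit, and put $\xi_i=\sum_{l\le i}w(u_l)/(kT)$. The expected weight of the distinct nodes visited strictly before the group is hit is
$$kT\sum_i(\xi_i-\xi_{i-1})(1-\xi_i)^k\le kT\int_0^1(1-\xi)^k\,d\xi\le T .$$
Average over the trajectory and apply Markov's inequality. With probability at least $1/2$ over the group, the expected weight for a walk from $v$ is at most $2T$. So w.h.p. every $v$ has such a group, and the bound persists for all $A\supseteq C_0$.

**Step 5: conclusion.** Let $A\supseteq C_0$ and $v\notin A$; the case $v\in A$ is trivial. Each step out of a heavy node ends an $A$-walk with probability at least $1/K$. There are therefore at most $K$ such steps in expectation. In particular, $g_A(v)\le K/d(v)\le1$ if $v$ is heavy.

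By (F1), the expected number of steps out of light nodes is
$$\sum_{u\text{ light}}d(u)g_A(v,u)\le g_A(v)\,\mathrm{cell}_A(v)\le400Tg_A(v).$$
A visited light node $u\notin A$ accounts for at most $d(u)+1\le2w(u)$ distinct probes, and a step out of a heavy node accounts for two. The expected total is at most $4T+2K=O(T)$. This proves (a).

For (b), let $C_1,\dots,C_J$ be the outputs of Step 3 for $f=\mathrm{lev}$ with base $C_0$. Each has at most $2|C_0|=O(k\log n)$ nodes. The constants can be chosen so that all failure probabilities sum to at most $n^{-10}$. ∎

### A.3 Proof of Lemma 3.3

We first need a second-moment bound. For $f:V\to\mathbb R$, let $\Sigma$ be the sum of $f$ over the nodes out of which an $A$-walk steps, with multiplicity. Let $x_f(u)$ be the mean of $\Sigma$ for a walk from $u$. Expanding the square and using the Markov property gives, for a walk from $v$,
$$\mathbb E\Sigma^2=\sum_ug_A(v,u)d(u)\big(2f(u)x_f(u)-f(u)^2\big)\le2\sum_ug_A(v,u)d(u)f(u)x_f(u). \tag{8}$$

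Write $r=r(s,t)$ and $R=g_{C\cup\{t\}}(s)$, so that $R\le r$ by (F1). Let $x$ be as in A.1. Then $x(v)$ is the expected score of a $C$-walk from $v$. Let $\sigma$ be the probability that the first walk does not end at $t$.

If $t\notin C$, then $1-\sigma=\phi_C(s,t)$. By (F1) and (5),
$$\sigma g_C(t)=-x(t)\le r. \tag{9}$$
This also holds for $t\in C$, where $g_C(t)=x(t)=0$.

**Means.** A $C$-walk from $s$ consists of the first walk followed, if that walk ends at $t$, by a $C$-walk from $t$. Hence
$$x(s)=\mathbb EX_1+(1-\sigma)x(t),\qquad\bar z_s=\mathbb E[z_u\mathbb 1_{u\ne t}]+(1-\sigma)\bar z_t .$$
It follows that $\mathbb EX=\mathbb EX_1-\sigma x(t)=r_C(s,t)$, and likewise $\mathbb EY=\bar z_s-\bar z_t$.

**Second moment of $X$.** By (8), $\mathbb EX_1^2\le2R^2$. Given that the second walk is run, (8) and (5) yield
$$\mathbb EX_2^2\le2\big(g_C(t,s)x(s)-g_C(t)x(t)\big)\le2g_C(t)\,r .$$
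By (9), $\mathbb EX^2\le4R^2+4\sigma g_C(t)r\le8r^2$.

**Second moment of $Y$.** If $u\ne t$, then $\|Y\|^2=r(u,v)\le r(s,u)+r+r(t,v)$. By (1),
$$\mathbb E[r(s,u)\mathbb 1_{u\ne t}]\le R\,\mathrm{lev}_C(s),$$
where both sides are zero if $s\in C$. Also $\mathbb E[r(t,v)\mathbb 1_{u\ne t}]=\sigma g_C(t)\,\mathrm{lev}_C(t)$. Now use $R\le r$ and (9).

**Length.** By Lemma 3.2(a), the expected number of steps is at most $400T(R+\sigma g_C(t))+2K\le800Tr+2K$. ∎

### A.4 Proof of Theorem 3.4

**The index.** Each row of $\Pi_j\mathbf B\mathbf L^\dagger$ takes one solve, and its harmonic extension from $C_j$ takes another. Preprocessing therefore takes $\tilde O(m/\epsilon^2)$ time. The beacon probabilities are at most $1$ by (4), and $\mathbb E|Q_j|\le k$. So w.h.p. each of the $J$ sets $C_j\cup Q_j$ has $O(k\log n)$ nodes. Each such node stores $O(\epsilon^{-2})$ numbers of $O(\log n)$ bits.

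**Correctness.** Let $r=r(s,t)$ and $y=\bar z_s-\bar z_t$, so that $\|y\|^2\le r$. Suppose that $\hat a$ and $\hat y$ are independent of $\Pi_j$ and satisfy
$$|\hat a-r_C(s,t)|\le\epsilon r/4,\qquad\|\hat y-y\|\le\epsilon\sqrt r/16. \tag{10}$$
Then $\big|\|\hat y\|^2-\|y\|^2\big|\le\epsilon r/4$ and $\|\hat y\|^2\le2r$.

The variable $\|\Pi_j\hat y\|^2$ has mean $\|\hat y\|^2$ and variance at most $2\|\hat y\|^4/b$. For a suitable $b=\Theta(\epsilon^{-2})$, it is within $\epsilon r/4$ of its mean with probability at least $0.99$. In both of our algorithms, $\Pi_j\hat y$ is a combination of stored vectors whose coefficients have total absolute value at most $2$. Since $\epsilon r\ge n^{-2}$, inverse-polynomial storage accuracy adds an error of at most $\epsilon r/4$. By Lemma 3.1, the computed value of $\hat a+\|\Pi_j\hat y\|^2$ is then within $\epsilon r$ of $r$.

Condition on sets satisfying Lemma 3.2. Call $j$ *good* if both $\mathrm{lev}_{C_j}(s)$ and $\mathrm{lev}_{C_j}(t)$ are at most $1600$. At least $0.9J$ indices are good. For a good $j$, Lemma 3.3 and Chebyshev's inequality show that $\hat a=\bar X$ and $\hat y=\bar Y$ satisfy (10) with probability at least $0.98$, given enough trials. So $r_j$ satisfies (2) with probability at least $0.9$.

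The $r_j$ are independent. By Hoeffding's inequality, their median fails with probability at most $\exp(-2\cdot0.31^2J)\le n^{-10}$.

**Complexity.** There are $O(\epsilon^{-2}\log n)$ trials. In expectation each needs $O(T)$ probes by Lemma 3.2(a), and $O(rT+K)$ steps by Lemma 3.3. Adding its two stored vectors takes $O(\epsilon^{-2})$ time. ∎

### A.5 Proof of Lemma 4.1

If $v\in Z$, take $x=0$. Otherwise we prove by induction on $i$ that $\mathtt{Spread}_i(\mu,\theta)$ returns $x\ge0$ with
$$0\le\rho\le(3i+1)\theta d,\qquad\rho\ge\theta d\ \text{ on }\operatorname{supp}x. \tag{11}$$
For $i=0$ this holds because $\|\mu\|_1\le\theta$. Let $i\ge1$.

**Invariants.** Throughout the call, $x$ is nondecreasing, $\rho\ge0$, and $\rho\ge\theta d$ on $\operatorname{supp}x$. Indeed, Line 2 replaces $\rho$ by $\min\{\rho,3\theta d\}$ plus the residual of the recursive call. Since $\theta'\ge\theta$, this preserves the invariants and gives
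$$\rho\le(3i+1)\theta'd. \tag{12}$$
In particular, (11) holds on return. In Line 4 we have $\operatorname{supp}x\subseteq H$, and the residual outside $H$ can only increase. So Line 4 preserves the invariants as well.

The column sums of $\mathbf M$ are nonnegative, so $\|\rho\|_1\le\|\mu\|_1$. Consequently $H$, $\operatorname{supp}x$ and $\operatorname{supp}\mu'$ always have volume at most $\beta^i$. Also $x\le\mathbf M^{-1}\mu\le n\theta\beta^i$ entrywise, by (F1).

**Implementing Line 4.** Let $\mathbf M_H$ be the principal submatrix on $H$. Put $\xi=(\rho-\theta d)|_H\ge0$ and $\delta=\theta/(2n^2)$. Solve approximately with right-hand side $\xi-\frac\delta2\mathbf 1$ to obtain $\tilde h$ with $0\le\xi-\mathbf M_H\tilde h\le\delta$ entrywise. This condition can be checked, and the solve repeated if it fails. The entries of $\mathbf M_H^{-1}$ lie in $[0,n]$, so $\tilde h\ge-\delta n^2$.

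Put $h=\tilde h_+$. Where $\tilde h>0$ we have $\mathbf M_Hh\le\mathbf M_H\tilde h\le\xi$. Elsewhere $\mathbf M_Hh\le0\le\xi$. Moreover $\xi-\mathbf M_Hh\le\delta+\delta n^2d\le\theta d$. Thus $h$ is as required, and it is found in $\tilde O(\beta^i)$ expected time.

**Progress in one round.** Let $x,\rho$ be the state just before Line 4, and extend $x$ and $h$ by zero to $V$. Define
$$f=h-x-\theta\mathbf 1,\qquad D=\{u:f(u)>0\}\subseteq H .$$
Take $u\notin H\cup Z$. Then $x(u)=0$, so $\sum_{y\sim u}x(y)\le\rho(u)<\theta d(u)$. Since $h\le x+\theta+f_+$, the new residual at $u$ is
$$\rho(u)+\sum_{y\sim u}h(y)\le3\theta d(u)+\sum_{y\sim u}f_+(y).$$
On $H$ the new residual is at most $2\theta d$. Hence the vector $\mu'_{\rm next}$ of the next round satisfies
$$\|\mu'_{\rm next}\|_1\le\sum_{\substack{y\in D,\ u\notin D\\ y\sim u}}f(y)\le\sum_{\substack{y\in D,\ u\notin D\\ y\sim u}}\big(f(y)-f(u)\big)=\sum_{y\in D}(\mathbf Lf)(y).$$
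On $H$ we have $\mathbf Lh\le\rho$ and $-\mathbf Lx=\rho-\mu\le\rho$, so $\mathbf Lf\le2\rho$ there. The call did not return, so $\theta'=\|\mu'\|_1/\beta^{i-1}$. By (12),
$$\|\mu'_{\rm next}\|_1\le\frac{2(3i+1)\,\mathrm{vol}(D)}{\beta^{i-1}}\,\|\mu'\|_1. \tag{13}$$

**Number of rounds.** If $u\in D$, then Line 4 at least doubles $x(u)+\theta$. So a node belongs to $D$ in at most $\Lambda=\log_2(1+n\beta^i)$ rounds. All such nodes lie in the growing support of $x$. Hence the volumes of the sets $D$ sum to at most $\beta^i\Lambda$.

Apply the arithmetic–geometric mean inequality to the factors in (13). After $I$ full rounds,
$$\|\mu'\|_1\le\theta\beta^i\Big(\frac{2(3i+1)\beta\Lambda}{I}\Big)^{I}.$$
For $I=\lceil4(3i+1)\beta\Lambda\rceil$ this is at most $\theta\beta^i2^{-I}\le\theta\beta^{i-1}$, so the next round returns. This completes the induction.

**Total cost.** Put $\ell=\lceil\sqrt{\log_2n}\rceil$, $\theta=\tau/(3\ell+1)$ and $\beta=\theta^{-1/\ell}=2^{O(\sqrt{\log n})}$. Call $\mathtt{Spread}_\ell(e_v,\theta)$.

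Every call makes $O(\ell\beta\log n)$ rounds. The input of a level-$i$ call has at most $\beta^{i+1}$ nonzeros, so one of its rounds costs $\tilde O(\beta^{i+1})$ outside the recursion. The total expected time is
$$\sum_{i=0}^{\ell}O(\ell\beta\log n)^{\ell-i+1}\,\tilde O(\beta^{i+1})=\beta^{\ell+2}(\log n)^{O(\ell)}=n^{o(1)}/\tau .$$
Outside $Z$, the vector $\nu=e_v-\mathbf Lx$ equals $\rho$, which satisfies (11). On $Z$ it is nonnegative, because $x\ge0$ vanishes there. Its entries sum to $1$. ∎

### A.6 Proof of Theorem 4.2

Condition on sets satisfying Lemma 3.2, and fix a good index $j$ as in A.4. In a call $\mathtt{Local}(v,A)$, condition also on $x$ and $\nu$, which do not depend on $Q$ or $\Pi$.

Since $x$ vanishes on $A$, (F2) gives $g_A\mathbf Lx=x$. Multiplying $e_v=\mathbf Lx+\nu$ by $g_A$, and then by $\mathbf L$, yields
$$g_A(v,\cdot)=x+\sum_u\nu(u)g_A(u,\cdot),\qquad p_A(v,\cdot)=\sum_u\nu(u)p_A(u,\cdot). \tag{14}$$

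**The estimates $\hat g$.** By (14), the mean of $\hat g_A(v,y)$ falls short of $g_A(v,y)$ by
$$\sum_{u\notin Z}\nu(u)g_A(u,y)\le\frac{\eta^2}{T}\,g_A(y)\,\mathrm{cell}_A(y)\le400\eta^2g_A(y).$$
Here we used that all nodes outside $Z$ are light. By (8), the variance of $\hat g_A(v,y)$ is at most $2g_A(y)^2/N$. So with probability at least $0.99$,
$$|\hat g_A(v,y)-g_A(v,y)|=O(\eta)\,g_A(y). \tag{15}$$

**The estimates $\hat z$.** Let $A=C$. The mean of $\hat\nu$ is the probability vector
$$\nu^*=\sum_{u\in Z}\nu(u)p_C(u,\cdot)+\sum_{u\notin Z}\nu(u)e_u .$$
By (14), $\sum_u\nu^*(u)p_C(u,\cdot)=p_C(v,\cdot)$, and hence $\sum_u\nu^*(u)\bar z_u=\bar z_v$.

The vector $\hat\nu$ is a sum of independent terms. Each term is zero or a point mass of weight at most $\eta^2$. Therefore, for every vector-valued function $\psi$,
$$\mathbb E\Big\|\sum_u\big(\hat\nu(u)-\nu^*(u)\big)\psi(u)\Big\|^2\le\eta^2\sum_u\nu^*(u)\|\psi(u)\|^2. \tag{16}$$
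Taking $\psi=1$ shows that $\|\hat\nu\|_1\ge1/2$ with probability at least $0.99$. Next take $\psi(u)=\bar z_u-\bar z_v$, whose mean under $\nu^*$ is zero. By Jensen's inequality, and because a mean minimizes the mean squared distance,
$$\sum_u\nu^*(u)\|\psi(u)\|^2\le\sum_{a\in C}p_C(v,a)\|z_a-\bar z_v\|^2\le\sum_{a\in C}p_C(v,a)\,r(v,a)=\mathrm{lev}_C(v)\,g_C(v).$$
Since $\hat z_v-\bar z_v=\sum_u\hat\nu(u)\psi(u)/\|\hat\nu\|_1$, it follows from (16) that for $v\in\{s,t\}$, with probability at least $0.98$,
$$\|\hat z_v-\bar z_v\|=O(\eta)\sqrt{g_C(v)}. \tag{17}$$

Algorithm 4 uses four instances of (15) and two of (17). All hold with probability at least $0.92$, which we now assume. Write $r=r(s,t)$ and $R=g_{C\cup\{t\}}(s)\le r$. For small $c$, both $\hat R$ and $\hat g_C(s,s)$ have relative error at most $\epsilon/10$.

**First branch.** Here $s\notin C$ and $R\le\frac\epsilon2g_C(s)$, which forces $t\notin C$. Summing (1) over $u\in C$, a walk from $s$ hits $C$ before $t$ with probability $\sigma\le R/g_C(s)\le\epsilon/2$. By the Markov property and (F1),
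$$r=g_{\{t\}}(s)=R+\sum_{u\in C}p_{C\cup\{t\}}(s,u)\,g_{\{t\}}(u,s)\le R+\sigma r .$$
Thus $(1-\epsilon/2)r\le R\le r$, and $\hat R$ satisfies (2).

**Second branch.** Here $g_C(s)\le8R/\epsilon\le8r/\epsilon$, including when $s\in C$. By (5), $g_C(t)\le9r/\epsilon$. The errors in (15) are thus $O(c\epsilon r)$, and those in (17) are $O(c\epsilon\sqrt r)$. For small $c$, condition (10) holds with
$$\hat a=\hat g_C(s,s)+\hat g_C(t,t)-2\hat g_C(s,t),\qquad\hat y=\hat z_s-\hat z_t .$$

Including the failure probability of $\Pi$, the value $r_j$ satisfies (2) with probability at least $0.9$. The median is handled as in A.4.

**Complexity.** Membership in $Z$ takes one degree probe and one lookup. A push costs $\epsilon^{-4}Tn^{o(1)}$ in expectation. Every nontrivial walk starts at a heavy node, so its expected length is at most $400T+K=O(T)$. There are $O(\epsilon^{-4})$ walks. Forming $\Pi\hat z_v$ costs $O(\epsilon^{-2})$ per nonzero of $\hat\nu$, and there are at most $N+|\operatorname{supp}\nu|$ nonzeros. Summing over the $3J$ calls gives the stated bound. ∎

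### A.7 Proof of Theorem 5.1

**The graphs.** Let $q=25S$ and $W=\binom\Delta2\ge\Delta^2/4$. Take $q$ gadgets that share one node $o$ and are otherwise disjoint. Gadget $i$ consists of a clique on $o,a_1,\dots,a_\Delta$, a clique on $t_i,a'_1,\dots,a'_\Delta$, and the edge $\{o,t_i\}$.

Its state $X_i$ is either $0$ or one of the $W$ pairs $\{u,v\}\subseteq\{1,\dots,\Delta\}$. In state $\{u,v\}$, the edges $a_ua_v$ and $a'_ua'_v$ are replaced by $a_ua'_v$ and $a'_ua_v$, in the same positions of the adjacency lists. Degrees do not depend on the states. Every probe can therefore be answered by at most one *test* of the form "is $X_i=\{u,v\}$?".

The graph has $1+q(2\Delta+1)\le75S\Delta$ nodes, $q(\Delta^2+\Delta+1)\le50S\Delta^2$ edges, and minimum degree $\Delta$.

For $f:V\to\mathbb R$, let $\mathcal E_i$ be the sum of $(f(y)-f(y'))^2$ over the edges $yy'$ of gadget $i$. Every node $y$ of that gadget is within two edges of $o$, so $(f(y)-f(o))^2\le2\mathcal E_i$. Its nodes other than $o$ have volume at most $4\Delta^2$. Hence
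$$\sum_yd(y)\big(f(y)-f(o)\big)^2\le8\Delta^2f^\top\mathbf Lf,$$
and the spectral gap is at least $1/(8\Delta^2)$.

If $X_i=0$, the edge $\{o,t_i\}$ is a bridge and $r(o,t_i)=1$. Otherwise $o$ and $t_i$ are joined by internally disjoint paths of lengths $1$, $3$ and $3$, so $r(o,t_i)\le3/5$. An answer with additive error $1/6$ thus decides whether $X_i=0$.

**Without an index.** Draw the states independently. Each is $0$ with probability $1/2$ and a uniform pair otherwise. Consider a deterministic decision tree that makes $P$ distinct tests and then guesses, for every $i$, whether $X_i=0$. Let $Y$ be the number of correct guesses. We claim that
$$\mathbb E\big[2^Ye^{-2P/(3W)}\big]\le(3/2)^q. \tag{18}$$

Given the test results so far, the states remain independent. Let $\Phi_i$ be the larger of the conditional probabilities of $X_i=0$ and $X_i\ne0$, and let $\Psi=\prod_i(1+\Phi_i)$. Initially $\Psi=(3/2)^q$. At a leaf, the conditional expectation of $2^Y$ is at most $\Psi$.

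A test in a gadget whose pair has already been found changes nothing. Otherwise, suppose gadget $i$ has had $l<W$ negative tests. Then $\Phi_i=W/(2W-l)\ge1/2$, and the next test is positive with probability $\pi=1/(2W-l)\le1/W$. The expected new value of $\Phi_i$ is
$$\pi+(1-\pi)\frac{W}{2W-l-1}=\Phi_i+\pi .$$
So a test multiplies the conditional expectation of $\Psi$ by at most $1+2/(3W)$. Thus $\Psi$, discounted by a factor $e^{-2/(3W)}$ per test, is a supermartingale on a finite tree. This proves (18).

**With an index.** Fix the random bits of the scheme and run all $q$ queries $(o,t_i)$. Each of the $2^S$ possible index strings defines a decision tree. If a wrong string causes a computation not to halt, let the tree guess arbitrarily after its last new test.

The quantity $2^Ye^{-2P/(3W)}$ for the true index is at most its sum over all strings. By (18), its expectation is at most $2^S(3/2)^q$. Averaging over the random bits and applying Jensen's inequality gives
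$$\ln2\cdot\mathbb EY-\frac{2\,\mathbb EP}{3W}\le S\ln2+q\ln\tfrac32 .$$
Since $\mathbb EY\ge2q/3$ and $S=q/25$,
$$\frac{\mathbb EP}{q}\ge\frac{3W}2\Big(\frac23\ln2-\ln\frac32-\frac{\ln2}{25}\Big)\ge\frac W{25}\ge\frac{\Delta^2}{100}.$$
Some query on some graph of the family has at least this expected cost. ∎

### A.8 Proof of Theorem 5.2

Let $q=25S$, and join two nodes $o,o'$ by a path of length $qW$. Each of $q$ gadgets has new nodes $a_1,\dots,a_W$ and $a'_1,\dots,a'_W$. Put $a_{W+1}=o$ and $a'_{W+1}=o'$. For each $l\le W$, an independent uniform bit decides whether $a_l,a'_l$ are joined to $a_{l+1},a'_{l+1}$ in parallel or crosswise.

The result is a tree with $75SW+1$ nodes, and a probe depends on at most one bit. If a gadget has an even number of crossings, then $r(a_1,o)=W$. Otherwise $r(a_1,o)=(q+1)W$. An answer within the stated factor therefore reveals the parity.

Consider a decision tree that reads $P$ bits and guesses $Y$ parities correctly. It reads at most $P/W$ gadgets completely, and the other parities remain independent and uniform. At a leaf, the conditional expectation of $2^Y$ is thus at most $(3/2)^q(4/3)^{P/W}$. Since $\ln(4/3)<2/3$, inequality (18) holds. The last part of A.7 then gives $\mathbb EP/q\ge W/25$. ∎

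### A.9 Proof of Theorem 5.3

For the upper bounds, apply Theorems 3.4 and 4.2 with $k=\Theta(\epsilon^2S/\log^3n)$, capped at $|V|$, and use (4). If this would give $k<1$, then $S$ is polylogarithmic. In that case we use no index, read the graph, and solve a Laplacian system in $\tilde O(m)$ time. The same direct method handles graphs with fewer than $1/\epsilon$ nodes.

If preprocessing exceeds the size budget, we discard its output and use the direct method. Any other failure of preprocessing has probability $O(|V|^{-10})$, and an $A$-walk always has expected length $O(|V|^3)$. So failures contribute negligibly to the expected cost.

For the lower bound, apply Theorem 5.1 with
$$\Delta=\Big\lfloor\min\Big\{\frac n{75S},\sqrt{\frac m{50S}}\Big\}\Big\rfloor\ge2 .$$
On edges, relative error $\epsilon$ implies additive error $\epsilon$.

Under the gap promise, include $1/\sqrt{8\gamma}\ge2$ in the minimum that defines $\Delta$. The matching upper bound is the better of Theorem 3.4 and (3). ∎
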